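# Greedy coordinate descent with a sliding window of columns: sharp rates and a convergence criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the greedy coordinate descent method that minimizes at each step over its last $q$ selected columns. It is matching pursuit for $q=1$, the greedy double subspaces method for $q=2$, and orthogonal matching pursuit when no column is dropped. We prove that its linear rate is independent of the $p$ largest singular values whenever $p<q$. It also converges at a polynomial rate that is uniform over all matrices, but the best exponent has order exactly $2^{-q}$. For nondecreasing window lengths with $\limsup q_k/k<1$, the method converges for every dictionary in Hilbert space if and only if $\sum_k 2^{-q_k}/k=\infty$. Thus every fixed window converges, while retaining the latest 99% of the selected columns can fail.

## 1. Introduction

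Consider the least-squares problem
$$x_*=\arg\min_{x\in\mathbb R^n}\|b-Ax\|^2,\tag{1.1}$$
where $A$ has full column rank and unit columns $A_{(j)}$. Coordinate descent takes the steps
$$x_k=x_{k-1}+A_{(j_k)}^T(b-Ax_{k-1})\,e_{j_k}.\tag{1.2}$$
Leventhal and Lewis [2] analyzed random indices, and Nutini et al. [3] analyzed the greedy choice of the largest entry of $|A^T(b-Ax_{k-1})|$. Both can be slow for nearly parallel columns. Following Needell and Ward [4], Jin and Li [1] proposed the greedy double subspaces coordinate descent (GDSCD) method, which minimizes over the current and previous greedy columns together. Its iteration counts in their experiments hardly change as the columns approach a common direction. Several dominant directions can be handled by volume sampling, as in Rodomanov and Kropotov [5], or by a precomputed low-rank approximation, as in Lok and Rebrova [6].

In approximation theory, the greedy form of (1.2) is called matching pursuit. Jones [7] proved that it converges for every dictionary. DeVore and Temlyakov [8] bounded its error by $\|x_*-x_0\|_1k^{-1/6}$, and Klusowski and Siegel [9] identified the sharp exponent as about $0.182$. Orthogonal matching pursuit (OMP) minimizes over all selected columns and has exponent $1/2$ [8]. Its growing cost has motivated variants such as [10, 11].

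GDSCD suggests a direct compromise: minimize over the last $q_k$ greedy columns. Sliding windows are classical in adaptive filtering [12], where the order is prescribed. For greedy selection, we know of no earlier convergence theorem valid for all dictionaries. The difficulty is that nearly dependent windows produce large coefficients, which stay in the iterate after their columns are dropped. Siegel and Xu [13] showed that the $\ell_1$ norms of OMP iterates admit no uniform bound in terms of that of the target.

We prove three results.

1. A window of length $q>p$ removes $p$ dominant directions from the linear rate, however large they are, without sampling or preprocessing (Theorem 1).
2. The worst-case error over all matrices is $\exp(-\Theta(\sum_{l\le k}2^{-q_l}/l))$, up to constant factors (Theorems 2 and 3). For a fixed window this is $k^{-\Theta(2^{-q})}$, so the exponent does not approach that of OMP.
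3. If $\limsup q_k/k<1$, convergence for every dictionary is equivalent to $\sum 2^{-q_k}/k=\infty$ (Corollary 2).

The common mechanism is that greedy selection makes the correlations in a window triangular, with the largest entries on the diagonal. The factor $2^q$ is then Wilkinson's growth factor for partial pivoting [14]. Our determinant estimate is in the spirit of DeVore, Petrova and Wojtaszczyk [15], and the potential in Theorem 2 comes from [8]. The criterion has the same form as the condition $\sum t_k/k=\infty$ of Temlyakov and Livshitz for weak greedy algorithms with monotone weakness parameters [16, 17], although our selections are exact. Moving a vector along quarter circles by many projections is a known device; see Kopecká and Müller [18].

Section 2 fixes the notation. Section 3 gives the method and its convergence theory, and Section 4 constructs the slow examples.

## 2. Notation and preliminaries

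A *dictionary* $\mathcal D$ is a set of unit vectors with dense span in a real Hilbert space $H$. For (1.1), it consists of the columns of $A$, and $H=\operatorname{range}(A)$. The error is $r_k=A(x_*-x_k)$, so that $A^Tr_k=A^T(b-Ax_k)$.

Singular values $\sigma_i(\cdot)$ are listed in decreasing order. The Hoffman-like constant used in [1] and the width of the set of columns are
$$\sigma_\infty=\min_{r\in H,\ \|r\|=1}\|A^Tr\|_\infty\ge\frac{\sigma_n(A)}{\sqrt n},\qquad d_p=\min_{\dim V\le p}\max_j\operatorname{dist}(A_{(j)},V)\le\sigma_{p+1}(A).$$
We use the inequalities of Weyl and Horn [19, Section 3.3]:
$$\sigma_{l+i}(X+Y)\le\sigma_i(Y)\ \text{ if }\operatorname{rank}X\le l,\qquad \prod_{i\le h}\sigma_i(XY)\le\prod_{i\le h}\sigma_i(X)\sigma_i(Y).\tag{2.1}$$

A *window sequence* consists of integers with $q_1=1$ and $q_k\le q_{k+1}\le q_k+1$. The *fixed window* $q$ means $q_k=\min(k,q)$. Put
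$$W_k=\{k-q_k+1,\dots,k\},\qquad \Phi_k=\sum_{l=1}^k2^{-q_l}\ln(1+1/l).$$
The left endpoint of $W_k$ is nondecreasing in $k$.

## 3. The greedy sliding window method

**Algorithm 1.** Given $A$, $b$, $x_0$ and a window sequence, repeat for $k=1,2,\dots$

1. Select $j_k\in\arg\max_j|A_{(j)}^T(b-Ax_{k-1})|$. Stop if the maximum is zero.
2. Let $A_J$ consist of the columns with indices in $J=\{j_u:u\in W_k\}$.
3. Obtain $x_k$ by adding $A_J^\dagger(b-Ax_{k-1})$ to the entries of $x_{k-1}$ in $J$.

The fixed window $2$ gives GDSCD, and $q_k=k$ gives OMP. For a general dictionary and $r_0\in H$, the iteration reads
$$s_k=|\langle a_k,r_{k-1}\rangle|=\max_{a\in\mathcal D}|\langle a,r_{k-1}\rangle|,\qquad r_k=r_{k-1}-\Delta_k,\tag{3.1}$$
where $\Delta_k$ is the orthogonal projection of $r_{k-1}$ onto $\operatorname{span}\{a_u:u\in W_k\}$. A *run* is any sequence satisfying (3.1). As usual, the maxima are assumed to be attained, and ties are broken arbitrarily. After termination we set $r_k=0$. Every run satisfies
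$$\Delta_k\perp r_k,\qquad \|r_{k-1}\|^2-\|r_k\|^2=\|\Delta_k\|^2\ge s_k^2.\tag{3.2}$$

**Lemma 1.** *Suppose $r_{k-1}\neq0$.*

*(i) If $u\in W_k$ and $u<t\le k+1$, then $\langle a_u,r_{t-1}\rangle=0$. The vectors $a_u$, $u\in W_k$, are linearly independent.*

*(ii) The coefficients in $\Delta_k=\sum_{u\in W_k}c^{(k)}_ua_u$ satisfy*
$$\|c^{(k)}\|_1\le\sum_{j=0}^{q_k-1}2^{q_k-1-j}\,\frac{\|\Delta_k\|}{s_{k-j}}\sum_{i=0}^j\|\Delta_{k-i}\|.$$

**Proof.** For $u,t$ as in (i), we have $u\in W_{t-1}$, which gives the orthogonality. The matrix $(\langle a_u,r_{t-1}\rangle)_{u,t\in W_k}$ is therefore triangular with nonzero diagonal, and independence follows.

For $t\in W_k$, put $C_t=\sum_{u\ge t}|c_u^{(k)}|$, and let $C_{k+1}=0$. By (i) and greedy selection,
$$|\langle\Delta_k,r_{t-1}\rangle|\ge s_t\big(|c_t^{(k)}|-C_{t+1}\big).$$
Also $\langle\Delta_k,r_{t-1}\rangle=\langle\Delta_k,\Delta_t+\dots+\Delta_k\rangle$ by (3.2). Hence
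$$C_t\le2C_{t+1}+\|\Delta_k\|\big(\|\Delta_t\|+\dots+\|\Delta_k\|\big)/s_t.$$
Iterating from $t=k$ downward proves (ii). ∎

We first show what a window gains on coherent matrices.

**Theorem 1.** *Apply Algorithm 1 to (1.1) with a fixed window $q\le n$, and let $0\le p<q$. For every $k\ge0$,*
$$\|r_{k+q}\|^2\le\Big(1+c_{p,q}\frac{\sigma_\infty^2}{d_p^2}\Big)^{-1}\|r_k\|^2,\qquad c_{p,q}=\frac{(q-p)^2}{q+1}(2q+2)^{-\frac{2(p+1)}{q-p}}.$$
*If $q\ge2(p+1)\ln(2q+2)$, then $c_{p,q}\ge q/30$. In that case $O((q+d_p^2/\sigma_\infty^2)\ln(1/\varepsilon))$ steps reduce the error by a factor $\varepsilon\le1/2$.*

**Proof.** Assume $r_{k+q}\ne0$, and define
$$M_{ut}=\langle a_{k+u},r_{k+t-1}\rangle/s_{k+t},\qquad1\le u,t\le q+1.$$
By Lemma 1(i), $M$ is triangular with diagonal entries $\pm1$. All its entries lie in $[-1,1]$. Thus $|\det M|=1$ and $\sigma_1(M)\le q+1$.

Let $V$ attain $d_p$, and let $P$ be the orthogonal projector onto $V^\perp$. For any column $a$,
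$$\langle a,r_{k+t-1}\rangle=\langle a-Pa,r_{k+t-1}\rangle+\langle Pa,r_{k+q}\rangle+\sum_{l=t}^q\langle Pa,\Delta_{k+l}\rangle.$$
Consequently $M=X+U^TYRD$ with $\operatorname{rank}X\le p+1$. Here $U$ has columns $Pa_{k+u}$, $Y$ has columns $\Delta_{k+1},\dots,\Delta_{k+q}$, and $D=\operatorname{diag}(1/s_{k+t})$. The $q\times(q+1)$ matrix $R$ has $R_{lt}=1$ for $l\ge t$ and zeros elsewhere.

Put $h=q-p$ and $\mathcal E=\|r_k\|^2-\|r_{k+q}\|^2$. Then
$$\|U\|_F^2\le(q+1)d_p^2,\qquad\|Y\|_F^2=\mathcal E,\qquad\|D\|\le(\sigma_\infty\|r_{k+q}\|)^{-1}.$$
The last column of $R$ is zero. The remaining square matrix has determinant one and a bidiagonal inverse of norm at most two, so $\prod_{i\le h}\sigma_i(R)\le2^p$. Now (2.1) and the arithmetic–geometric mean inequality give
$$1=\prod_{i=1}^{q+1}\sigma_i(M)\le(q+1)^{p+1}2^p\left(\frac{(q+1)d_p^2\,\mathcal E}{h^2\sigma_\infty^2\|r_{k+q}\|^2}\right)^{h/2}.$$
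Rearranging proves the first claim.

Under the additional condition, $h\ge q/2+1$, and so $c_{p,q}\ge q/(4e^2)\ge q/30$. The step count follows from $1/\ln(1+x)\le1+1/x$. ∎

Since $d_p^2/\sigma_\infty^2\le n\sigma_{p+1}^2(A)/\sigma_n^2(A)$, the largest $p$ singular values do not enter the bound, even logarithmically. If all pairs of columns have coherence at least $\delta$, then $d_1^2\le1-\delta^2$. The case $q=2$, $p=1$ thus recovers the coherence gain of [1] up to a constant.

The condition $p<q$ is necessary. Let $h_1,\dots,h_{q+1}$ be the unit vertices of a regular simplex in $\mathbb R^q$, and take $A_{(j)}=(\sqrt{1-\varepsilon^2}\,h_j,\varepsilon)$ and $r_0=(0,1)$. For small $\varepsilon$, we have $d_q\le\varepsilon\le\sigma_\infty$, and any $q$ columns have smallest singular value at least $1/(2\sqrt q)$. Hence $|\langle r_0,\Delta_k\rangle|\le2q\varepsilon\|\Delta_k\|$, which gives $\|r_k\|\ge1-2q\varepsilon\sqrt k$.

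The next estimate depends on neither dimension nor conditioning.

**Theorem 2.** *Consider any dictionary, window sequence and run. Let $g=\sum\alpha_aa$ be any finite combination of dictionary elements, and put $B=\sum|\alpha_a|$. Then*
$$\|r_k\|\le2\max\big\{\|r_0-g\|,\ Be^{-\Phi_k/32}\big\}.$$

**Proof.** Fix $K$ with $\|r_K\|>2\|r_0-g\|$. For $k\le K$, define
$$B_k=2B+2\sum_{l\le k}\|c^{(l)}\|_1,\qquad Q_k=\frac{B_k^2}{\|r_k\|^2},\qquad\eta_k=\frac{\|\Delta_k\|}{\|r_{k-1}\|},\qquad t_k=\ln\frac{\|r_{k-1}\|^2}{\|r_k\|^2}\ge\eta_k^2.$$
The vector $r_k-(r_0-g)$ is a combination of dictionary elements with absolute coefficient sum at most $B_k/2$. Taking its inner product with $r_k$ gives
$$s_{k+1}\ge\|r_k\|^2/B_k.\tag{3.3}$$
We have $Q_0\ge1$, because $\|r_0\|\le B+\|r_0\|/2$. By (3.2) and (3.3), $\eta_k^2\ge1/Q_{k-1}$. Therefore
$$Q_k\ge\frac{Q_{k-1}}{1-\eta_k^2}\ge Q_{k-1}+1,\qquad\text{so}\qquad Q_k\ge k+1.\tag{3.4}$$

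To bound $Q_k$ from above, use in Lemma 1(ii) the estimates $s_{k-j}\ge\|r_{k-j-1}\|^2/B_{k-1}$ and $\|\Delta_{k-i}\|\le\eta_{k-i}\|r_{k-j-1}\|$ for $i\le j$. Put $\xi_k=2^{q_k/2}\eta_k$. Since $q_k-i\le q_{k-i}$,
$$\frac{\|c^{(k)}\|_1}{B_{k-1}}\le\sum_{i=0}^{q_k-1}2^{q_k-i}\eta_k\eta_{k-i}\le\sum_{i=0}^{q_k-1}2^{-i/2}\xi_k\xi_{k-i}.$$
Summing over the steps and applying the Cauchy–Schwarz inequality for each $i$ yields
$$\ln\frac{B_k}{B_0}\le\frac2{1-2^{-1/2}}\sum_{l\le k}\xi_l^2\le7\sum_{l\le k}2^{q_l}t_l.$$
Together with (3.4), this shows that
$$\ln(k+1)\le\ln Q_k\le Z_k:=\ln Q_0+16\sum_{l=1}^k2^{q_l}t_l,\qquad0\le k\le K.$$

The weights $\omega_0=1$ and $\omega_l=2^{-q_l}/16$ are nonincreasing. With $Z_{-1}=0$, summation by parts gives
$$\ln\frac{4B^2}{\|r_K\|^2}=\sum_{l=0}^K\omega_l(Z_l-Z_{l-1})\ge\sum_{l=1}^K\omega_l\ln\frac{l+1}l=\frac{\Phi_K}{16}.\qquad∎$$

The exponential loss in the window length is attained, even for solutions with two nonzero entries.

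**Theorem 3.** *Let a window sequence satisfy $\limsup q_k/k<1$ and $q_k\ge10$ for large $k$. There is a constant $c>0$, depending only on this sequence, with the following properties.*

*(i) There are a countable dictionary and a combination $r_0$ of two of its elements for which all maxima in (3.1) are attained and every run satisfies*
$$\|r_k\|\ge c\,e^{-2048\Phi_k}\qquad(k\ge0).\tag{3.5}$$

*(ii) For every $K$, there is a problem (1.1) with $x_0=0$, $\|x_*\|_1=1$ and two nonzero entries in $x_*$ on which every run satisfies (3.5) for $k\le K$.*

The proof is in Section 4. For a fixed window, $\Phi_k-2^{-q}\ln(k+1)$ is nonnegative and bounded, so Theorems 2 and 3 give the following.

**Corollary 1.** *Let $E_q(k)$ be the supremum of $\|A(x_*-x_k)\|/\|x_*-x_0\|_1$ over all problems (1.1), of all sizes, and all runs with fixed window $q$. For $q\ge10$ there is $c_q>0$ such that*
$$c_q(k+1)^{-2^{11-q}}\le E_q(k)\le2(k+1)^{-2^{-5-q}}.$$
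*The upper bound holds for every $q\ge1$.*

In particular, every fixed window $q\ge14$ is polynomially slower than matching pursuit on these examples, by the bound $k^{-1/6}$ of [8].

**Corollary 2.** *Let a window sequence satisfy $\limsup q_k/k<1$. Then $\|r_k\|\to0$ for every dictionary, every $r_0$ and every run if and only if*
$$\sum_{k=1}^\infty\frac1{k\,2^{q_k}}=\infty.$$

**Proof.** The series diverges exactly when $\Phi_k\to\infty$. In that case Theorem 2 gives $\lim\|r_k\|\le2\|r_0-g\|$ for a dense set of $g$. Otherwise $q_k\to\infty$ and $\Phi_k$ is bounded, so Theorem 3(i) applies. ∎

Thus windows of length $\log_2\ln k+O(1)$ always converge. Windows of length $1.01\log_2\ln k$, $\sqrt k$ or $0.99k$, rounded to integers, can fail.

**Remark.** One extra direction prevents the failure. Add $r_0-r_{k-1}$ to the projection space, as in greedy algorithms with free relaxation [20]. Then (3.2) and Lemma 1(i) still hold, and hence so does Theorem 1. Moreover $r_k\perp r_0-r_k$, so $s_{k+1}\ge\|r_k\|^2/B$ with $B=\|x_*-x_0\|_1$. The argument for (3.4) gives $\|r_k\|\le B/\sqrt{k+1}$ for every window sequence.

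## 4. Examples of slow convergence

The examples are built from blocks of $L$ columns that are selected consecutively. A block amplifies a very small correlation by a factor of order $2^L$, and this turns the residual through a small prescribed angle. Many such turns carry the residual to an orthogonal direction with little loss of norm.

**Lemma 2.** *Divide positive integers $k_1<k_2<\cdots$ into consecutive groups, called phases, with $N_m\ge2$ members in phase $m=0,1,\dots$. Suppose there are integers $L_m$ and positive numbers $S_m$, with $S_{m+1}\le S_m/2$, such that for $k_i$ in phase $m$,*

*(a) $2^8N_mS_m/S_{m+1}\le2^{L_m}$;*

*(b) $L_m\le q_{k_i}$ and $q_{k_{i+1}}\le k_{i+1}-k_i$;*

*(c) $k_{i+1}S_m\le1$.*

*Then there are a countable dictionary and a combination $r_0$ of two of its elements for which all maxima are attained and every run satisfies*
$$\|r_k\|\ge\exp\Big(-\frac{\pi^2}4\sum_m\frac1{N_m}\Big),$$
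*where the sum is over the phases containing some $k_i\le k$.*

**Proof.** *Stage* $i\ge1$ consists of the steps $k_i,\dots,k_{i+1}-1$, and stage $0$ consists of the earlier steps. By (a), $L_m\ge10$. By (b), each stage of phase $m$ has at least $L_m$ steps.

*Step 1: the path and the scales.* Let $e_0,e_1,\dots$ be orthonormal. If $k_i$ is the $j$th member of phase $m$, put $\theta_i=\pi/(2N_m)$ and
$$v_i=\cos(j\theta_i)e_m+\sin(j\theta_i)e_{m+1},\qquad w_i=\sin(j\theta_i)e_m-\cos(j\theta_i)e_{m+1}.$$
Set $v_0=e_0$, $\phi_i=\sum_{l\le i}\theta_l$, $\rho_i=\prod_{l\le i}\cos\theta_l$ and $z_i=\rho_iv_i$. Then
$$z_{i-1}=z_i+\tau_iw_i,\qquad z_i\perp w_i,\qquad\tau_i=\rho_{i-1}\sin\theta_i.$$
Define
$$\gamma_i=\frac{2^mS_m}{50}e^{-(\phi_{i-1}+\phi_i)/4},\qquad\ell_i=\rho_{i-1}\gamma_i,\qquad\varepsilon_i=50N_m2^{-L_m}\gamma_i.$$
Both $\gamma_i$ and $\ell_i$ are strictly decreasing. Since $\phi_{i-1}\ge m\pi/2$, we have $\gamma_i\le0.92^mS_m/50$. Also $N_mS_m\le1$ by (c), and $1/N_m\le\sin\theta_i\le\pi/(2N_m)$. With (a) and (c), these facts give
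$$\varepsilon_i\le2^{-L_m},\qquad\tau_i\ge50\ell_i,\qquad50\ell_i\le2^{L_m}\varepsilon_i\tau_i\le80\ell_i,\tag{4.1}$$
$$\varepsilon_i\le\frac{S_{m+1}}{5S_m}\gamma_i\le\frac{\gamma_i}{10},\qquad\sum_i(k_{i+1}-k_i)\ell_i<\infty.\tag{4.2}$$

*Step 2: the dictionary.* Each stage receives its own orthonormal *auxiliary* vectors, orthogonal to all $e_m$ and to those of other stages. Fix $i\ge1$, and suppress the indices $i$ and $m$. The auxiliary vectors are $h_1,\dots,h_{L-1}$ and $k_{i+1}-k_i-L$ further vectors, called *fillers*.

Put $\lambda=2-1/L$ and $\Lambda=\sqrt{1+\lambda^2}<\sqrt5$. The stage contributes to the dictionary its fillers and the block of unit vectors
$$g_1=\frac{h_1+\varepsilon w}{\sqrt{1+\varepsilon^2}},\qquad g_l=\frac{h_l-\lambda h_{l-1}}\Lambda\quad(2\le l<L),\qquad g_L=\frac{\sqrt8\,h_1-h_{L-1}}3.$$
We call $g_1$ the *leader* of the stage. Define
$$y_i=\ell_i\Big(h_1+\Lambda\sum_{l=2}^{L-1}h_l+\text{the sum of the fillers}\Big).$$
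Stage $0$ contributes only $k_1-1$ fillers, and $y_0$ is their sum times $\ell_0=2\ell_1$. Take $r_0=e_0+\sum_{i\ge0}y_i$. Its auxiliary coordinates are absolutely summable by (4.2).

We show by induction that stage $i\ge1$ starts from $z_{i-1}+\sum_{j\ge i}y_j$, selects $g_1,\dots,g_L$ in order, and then selects its fillers.

*Step 3: correlations within a stage.* By (b), no earlier leader remains in the window. All other earlier elements are orthogonal to the residual and to the elements of this stage, so they do not affect the projections. Also by (b), no element of the current block leaves the window before the block is complete.

Initially, the correlation of the residual with $g_1$ is $(\ell+\varepsilon\tau)/\sqrt{1+\varepsilon^2}$, which exceeds $\ell$ because $\tau\ge50\ell$. Its correlations with $g_2$, with $g_3,\dots,g_{L-1}$, and with $g_L$ are respectively
$$(1-\lambda/\Lambda)\ell,\qquad(1-\lambda)\ell,\qquad(\sqrt8-\Lambda)\ell/3.\tag{4.3}$$
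Each has absolute value below $\ell$. Unused fillers have correlation exactly $\ell$.

Suppose $g_1,\dots,g_t$ have been selected, where $1\le t<L$. Their orthogonal complement in $\operatorname{span}(w,h_1,\dots,h_t)$ is spanned by
$$u_t=w-\varepsilon\sum_{l\le t}\lambda^{l-1}h_l.$$
The component of the residual in $X=\operatorname{span}(w,h_1,\dots,h_{L-1})$ is therefore
$$\beta_tu_t+\ell\Lambda\sum_{t<l<L}h_l,\qquad\beta_t=\frac{\tau+\langle y_i,u_t\rangle}{\|u_t\|^2}.\tag{4.4}$$
By (4.1), $0\le-\langle y_i,u_t\rangle\le\ell\Lambda\varepsilon2^{L-1}\le\tau/40$ and $1\le\|u_t\|^2\le13/12$. Hence $0.9\tau\le\beta_t\le\tau$.

If $t\le L-2$, the correlation with $g_{t+1}$ is $\ell+\varepsilon\beta_t\lambda^t/\Lambda>\ell$. The correlation with $g_l$ is still $(1-\lambda)\ell$ for $t+2\le l<L$. The correlation with $g_L$ has absolute value $(\sqrt8\,\varepsilon\beta_t+\Lambda\ell)/3<\ell$, since $\varepsilon\tau\le\ell/10$.

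If $t=L-1$, use $\lambda^{L-2}\ge2^{L-3}$ and (4.1). The correlation with $g_L$ is
$$\frac{\varepsilon\beta_t(\lambda^{L-2}-\sqrt8)}3\ge\frac{0.9\,\varepsilon\tau\,2^L}{30}\ge1.5\,\ell.$$

Among the elements of this stage, the greedy rule thus selects $g_1,\dots,g_L$. They are independent, so they span $X$, and the last of these steps removes the component in $X$. The fillers are then removed one at a time, in any order. The stage ends at $z_i+\sum_{j>i}y_j$.

*Step 4: the other stages do not interfere.* Each selection above has correlation at least $\ell_i$. It suffices to show that all elements of other stages have absolute correlation below $\ell_i$. Let $z$ be the component of the residual in the closed span of the $e_m$. By (4.4), it stays on the segment from $z_{i-1}$ to $z_i$.

Earlier elements other than leaders have correlation zero. Elements of a stage $j>i$ other than its leader have absolute correlation at most $\ell_j<\ell_i$, by (4.3).

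For the leader of a stage $j>i$, put $x=\phi_j-\phi_{i-1}>0$. Since $v_j\perp w_j$ and $\|v_l-v_j\|\le\phi_j-\phi_l$ for $l\le j$, we have $|\langle z,w_j\rangle|\le\rho_{i-1}x$. Also $\gamma_j\le\gamma_ie^{-x/4}$. Its absolute correlation is therefore at most
$$\ell_j+\varepsilon_j\rho_{i-1}x\le\ell_ie^{-x/4}(1+x/10)<\ell_i.$$

The leader of a stage $j<i$ in phase $m$ has absolute correlation at most $\varepsilon_j|\langle z,w_j\rangle|$. This vanishes unless stage $i$ belongs to phase $m$ or $m+1$. In those cases $\gamma_j/\gamma_i\le e^{\pi/2}S_m/(2S_{m+1})$, and (4.2) bounds the correlation by $e^{\pi/2}\ell_i/10<\ell_i$.

During stage $0$, the same estimates bound the correlations of all later elements by $1.1\ell_1<\ell_0$. This starts the induction.

Throughout stage $i$, the residual has norm at least $\rho_i$. Since $\cos\theta\ge e^{-\theta^2}$ on $[0,\pi/4]$, phase $m$ multiplies $\rho$ by at least $e^{-\pi^2/(4N_m)}$. This is the claimed lower bound.

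*Step 5: a two-term representation.* Let $\Sigma$ be the sum of the absolute auxiliary coordinates of $r_0$. At step $k$ in stage $i$, we have $s_k\ge\ell_i$. By (4.1) and (4.4), every auxiliary coordinate of $r_{k-1}$ is at most $20\ell_i$ in absolute value. The $e_0$ coordinate is at most one in absolute value and vanishes after phase $0$. Consequently
$$|\langle r_0,r_{k-1}\rangle|\le Cs_k,\qquad C=1/\ell_{N_0}+20\Sigma.$$
Choose $0<\nu<\min(1/C,1/\|r_0\|)$ and a unit vector $e_*$ orthogonal to everything above. Add to the dictionary
$$b_\pm=\nu r_0\pm\sqrt{1-\nu^2\|r_0\|^2}\,e_*.$$
These elements are never selected, and $r_0=(b_++b_-)/(2\nu)$. Finally, let $H$ be the closed span of the dictionary. ∎

**Proof of Theorem 3.** (i) Choose integers $\Gamma\ge2$ and $T_0\ge64$ such that $10\le q_k\le(1-1/\Gamma)k$ for $k\ge T_0$. We place the members of phase $m$ in an interval $(T_m,T_{m+1}]$. Call the phase *short* if $q_{2T_m}\le\sqrt{T_m}$, and *long* otherwise. Let $J_m$ be the number of long phases before phase $m$. Define the phases recursively as follows.

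| | Short phase | Long phase |
|---|---|---|
| $L_m$ | $q_{T_m}$ | $q_{2T_m}$ |
| $N_m$ | $\min\{2^{L_m-9},\lfloor\sqrt{T_m}\rfloor\}$ | $(J_m+2)^2$ |
| $j$th member | $T_m+jq_{2T_m}$ | $2T_m\Gamma^j$ |
| $T_{m+1}$ | $2T_m$ | $2T_m\Gamma^{N_m}$ |

Every member $k$ has $q_k\ge L_m$. Its distance from the preceding member is at least $q_{2T_m}\ge q_k$ in a short phase, and at least $(1-1/\Gamma)k\ge q_k$ in a long one. This verifies (b).

Put $G(J)=\prod_{j=0}^{J-1}\Gamma^{(j+2)^2}$, so that $T_m=2^mT_0G(J_m)$, and take
$$S_m=\big(2^{m+2}T_0G(J_m+2)\big)^{-1}.$$
Then $T_{m+2}S_m\le1$, which gives (c).

In a short phase $S_m/S_{m+1}=2$, and (a) follows from the choice of $N_m$. In a long phase $S_m/S_{m+1}=2\Gamma^{(J_m+4)^2}$, with $J_m\le m$ and $L_m>\sqrt{2^mT_0}$. Thus (a) holds for all $m$ once $T_0$ is large enough.

The intervals $[T_m/2,T_m)$ are disjoint. Taking $T_0$ even, each one with $T_m<k$ contributes at least $2^{-q_{T_m}}\ln2$ to $\Phi_k$. Therefore
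$$\sum_{m:\,T_m<k}\frac1{N_m}\le\frac{2^9\Phi_k}{\ln2}+\sum_{m\ge0}\frac2{\sqrt{T_m}}+\sum_{j\ge0}\frac1{(j+2)^2}\le\frac{2^9\Phi_k}{\ln2}+2.$$
Since $2^7\pi^2/\ln2<2048$, Lemma 2 proves (3.5).

(ii) Omit the stages with $k_i>K$ from the construction of the dictionary and of $r_0$. The analysis of the first $K$ steps is unchanged, and the same $\nu$ can be used. Replace each column $a$ by $\sqrt{1-\eta^2}\,a+\eta o_a$, where the $o_a$ are new orthonormal vectors. The resulting matrix has unit columns and full column rank. Let $x_*$ have entries $1/2$ at $b_+$ and $b_-$, and put $b=Ax_*$. For $\eta=0$, this is the preceding example scaled by $\nu$.

For small $\eta>0$, every run satisfies half of the unperturbed lower bound up to step $K$. Otherwise, there would be violating runs with $\eta\to0$ and the same first $K$ indices. By induction on the step, they converge to a run for $\eta=0$. Indeed, maximizing indices remain maximizing in the limit, and the projectors converge because the limiting windows are independent by Lemma 1(i). This contradicts the unperturbed bound. Decreasing $c$ by a factor independent of $K$ completes the proof. ∎

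## 5. Conclusions

GDSCD belongs to a family of methods in which a longer window has two opposite effects. Each additional column removes another dominant direction from the linear rate, while the exponent that holds uniformly over all matrices decays like $2^{-q}$. For growing windows, convergence for every dictionary is lost just above length $\log_2\ln k$. Retaining the accumulated update as one more direction preserves the first effect and removes the second.

The constants $1/32$ and $2048$ are not optimized, and we have not found the exact exponent for $q=2$. The lower bound does not cover $\limsup q_k/k=1$, a range that contains OMP. All results concern iteration counts in exact arithmetic, and no numerical experiments are reported.
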